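\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\ctr}{\mathtt{CTR}}
\newcommand{\opt}{\text{\normalfont\scshape Unfair-Opt}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\cell}{\operatorname{cell}}

\title{The Price of Individual Fairness in Multi-Slot Ad Auctions\\ with Externalities and Conflicts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, up to a constant factor, the worst-case welfare that an individually fair auction with $k$ slots can guarantee when ads interact. Chawla, Rezvan and Sauerberg \cite{CRS22} showed that the loss is a constant factor for separable click through rates. We allow any click model in which deleting an ad never hurts another ad, and any feasibility constraint that is closed under deleting ads, so slots may stay blank. For the standard value stability constraint with parameter $\ell\in[1/k,k]$, the best approximation ratio is $\Theta(\sqrt{\ell/k})$. A simple prior-free auction, truthful in expectation, attains it for any number of advertisers. No allocation rule does better in the cascade model, or under pairwise conflicts between advertisers.

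Without externalities in click through rates, and with polynomially many advertisers, the exponent changes. For fixed $\ell\ge1$ a second auction attains $k^{-1/3-o(1)}$, and instances of polynomial size rule out $k^{-1/3+\varepsilon}$ for every $\varepsilon>0$. Our bounds are information-theoretic, and we do not claim polynomial running time.
\end{abstract}

\section{Introduction}

We study how much welfare an ad auction must give up in order to treat similar users similarly. Even when every advertiser bids almost the same amount on two users, the welfare-maximizing auction may show them entirely different ads. Building on \cite{CIJ20}, Chawla and Jagadeesan \cite{CJ22} ruled this out by requiring \emph{value stability}. If all values for two users agree within a factor $\lambda$, then each ad must reach them with probabilities that differ by at most $f(\lambda)$. The standard constraint is $f_\ell(\lambda)=1-\lambda^{-2\ell}$.

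So far this requirement has turned out to be cheap. For one slot, Inverse Proportional Allocation (IPA) keeps a fraction of the optimal welfare that depends only on $\ell$ \cite{CJ22}. Chawla, Rezvan and Sauerberg \cite{CRS22} obtained the same fraction for any number of slots, provided that click through rates (CTRs) are separable. In their model, ads compete for space and do not otherwise interact. On a real page an irrelevant ad may cause the user to stop reading, and rival brands may refuse to appear together. We ask whether fairness remains cheap in the presence of such interactions, and what the best fair auction is if it does not.

\paragraph{The optimal tradeoff.}
We let the CTR of an ad depend on the whole page, assuming only that it does not fall when other ads are deleted. The feasible pages may form any family closed under deleting ads. In this generality one can obtain an $\Omega(1/k)$ fraction of the optimum, for fixed $\ell$, by using IPA to show a single ad. To our knowledge nothing better was known, and a constant fraction had not been excluded. We prove that for $1/k\le\ell\le k$ the best possible ratio is
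\[
\Theta\big(\sqrt{\ell/k}\,\big).
\]
More generally, let $f$ be any constraint with $f(\lambda)/\ln\lambda$ non-increasing, which is the class considered in \cite{CJ22}, and with $f(e)\ge 1/k$. Then the best ratio lies between $p/5$ and $3p$, where $p$ solves $p=f(e^{1/(kp)})$. For the weak constraints $f(\lambda)=\min\{1,L\ln\lambda\}$ with $L\ge k$, the optimal \emph{loss} is a $\Theta(k/L)$ fraction of the welfare.

\paragraph{The auction.}
The analysis of IPA uses the fact that raising one bid lowers all other allocations. That property is too restrictive for interacting ads, so we use a different principle. Our auction, \emph{Random Cost Allocation}, samples the advertisers and gives them random costs. It selects the page with the best ratio of welfare to cost, and shows it with probability inversely proportional to that cost. Under this rule the probability of showing an ad is an average of differences between two logarithms of optimal values. Optimal values are stable even when optimal pages are not, and fairness follows with no dependence on the number of advertisers.

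\paragraph{Two sources of loss.}
The matching impossibility result holds for all allocation rules, truthful or not, in each of two standard settings. The first is the cascade model, with $k^2+k$ advertisers and no constraints. The second has all CTRs equal to $1$, so that users differ only in the bids they receive, and forbids certain pairs of advertisers from appearing together. The conflict graph is built from a finite quotient of a free group.

\paragraph{Polynomially many advertisers.}
That conflict graph is very large, and it has to be. Suppose that CTRs depend only on the ad and the slot, not necessarily separably, while the constraints remain arbitrary. For fixed $\ell\ge1$ and a number of advertisers polynomial in $k$, we give an auction with ratio $\Omega((k\log^2k)^{-1/3})$. We also show that $1/3$ is the best exponent that holds for all polynomials. Finally, for slot-independent CTRs and a matroid constraint, we show that the single-slot guarantee of IPA survives unchanged.

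\paragraph{Organization of the paper.}
Section~\ref{sec:model} gives the model. Section~\ref{sec:rca} presents Random Cost Allocation, and Section~\ref{sec:lower} shows that it is optimal up to a constant. Section~\ref{sec:poly} treats polynomially many advertisers and Section~\ref{sec:matroid} treats matroids. The longer proofs are in the appendix.

\subsection*{Related Work}

Individual fairness is due to Dwork et al.\ \cite{DHPRZ12}, and Dwork and Ilvento \cite{DI19} studied it for competing tasks. The closest works to ours are \cite{CIJ20,CJ22,CRS22}, from which we take the fairness notion and the benchmark. The cascade model \cite{AFMP08,KM08}, non-separable CTRs \cite{CW14} and conflicts between advertisers \cite{CHHS15} have been studied without this fairness constraint.

Tradeoffs between approximation and Lipschitz continuity also arise outside auctions. Epasto et al.\ \cite{EMMZ20} study the choice of one option, and Goldberg, Fanti and Shah \cite{GFS26} the choice of $k$ options. Work on Lipschitz graph algorithms \cite{KY23,LVYZ24} bounds the total change of a solution by the total change of the weights. Value stability instead bounds each coordinate of the output when all inputs move at once.

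Several of our tools are borrowed. Truthfulness comes from maximizing over a fixed range of lotteries \cite{DD09}, and the auction of Section~\ref{sec:poly} uses convex rounding \cite{DRY11}. Perturbing an objective, and reading choice probabilities as derivatives of the perturbed optimum, are familiar from online learning \cite{KV05,ALST14}. Our conflict graph is inspired by the pseudo-cubes of Brukhim et al.\ \cite{BCDMY22}, which rest on \cite{JS03}, and by their infinite tree example. The group-theoretic lemma we need is a special case of known separability results \cite{Hall49,RZ93}, and we include its short proof. Theorem~\ref{thm:polylower} encodes local views as vertices and sparsifies with a random disperser, as in \cite{FGLSS96,Zuc96}. Section~\ref{sec:matroid} combines separable optimization over base polytopes \cite{Fuj80} with a variational argument from the price of anarchy literature \cite{CSS04,JT04}.

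\section{Models and Definitions}\label{sec:model}

There are $n$ advertisers and $k\ge2$ slots. A \emph{page} is a set $S\subseteq[n]\times[k]$ in which every advertiser and every slot occurs at most once. We write $i\in S$ if advertiser $i$ occurs in $S$. An \emph{environment} is a nonempty family $\F$ of pages that is closed under taking subsets. Unlike \cite{CRS22}, we therefore allow blank slots.

A \emph{user} is described by private per-click values $v_i\ge0$ and by rates $\ctr_i(S)\in[0,1]$ known to the platform, with $\ctr_i(S)=0$ for $i\notin S$. The \emph{effective value} of $i$ on $S$ is $\hat v_i(S)=v_i\,\ctr_i(S)$. Throughout we assume that there are no positive externalities:
\begin{equation}\label{eq:compete}
\ctr_i(T)\ge\ctr_i(S)\qquad\text{whenever } T\subseteq S\in\F\text{ and } i\in T.
\end{equation}
We will refer to three special cases.
\begin{itemize}
\item In the \emph{cascade model}, every page is feasible and $\ctr_i(S)=q_i\prod_{i'}\gamma_{i'}$, where the product is over the ads above $i$ in $S$. The qualities $q_i$ and continuation probabilities $\gamma_i$ lie in $[0,1]$ and depend on the user.
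\item CTRs are \emph{externality-free} if $\ctr_i(S)=\ctr_{ij}$ whenever $(i,j)\in S$. This includes the separable case $\ctr_{ij}=\alpha_i\beta_j$.
\item In a \emph{set environment}, every displayed ad has CTR $1$, and feasibility depends only on the set of advertisers displayed. It is a \emph{conflict environment} if the feasible sets are the independent sets of a graph.
\end{itemize}

An allocation rule maps each user to a distribution on $\F$. We write $M_{ij}$ for the probability that ad $i$ is in slot $j$, and $a_i=\sum_jM_{ij}$ for the probability that it is shown. A mechanism is \emph{truthful} if bidding $v_i$ maximizes the expected utility of advertiser $i$, whatever the others bid.

\subsection{Social Welfare}

The welfare of a page is $W(S)=\sum_i\hat v_i(S)$, and $\opt=\max_{S\in\F}W(S)$. A rule has \emph{approximation ratio} $\eta$ if its expected welfare is at least $\eta\cdot\opt$ for every user.

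\subsection{Fairness}

For two users $u,u'$, let $\lambda(u,u')$ be the least $\lambda\ge1$ such that $\lambda^{-1}\hat v_i(S)\le\hat v_i'(S)\le\lambda\hat v_i(S)$ for all $i$ and all $S\in\F$. It is $\infty$ if there is no such number. For separable CTRs with a common vector $\beta$, this is the parameter used in \cite{CRS22}. A \emph{constraint} is a non-decreasing function $f:[1,\infty]\to[0,1]$ with $f(1)=0$ and $f(\infty)=1$.

\begin{definition}[Value Stability]
A rule is \emph{value stable} with respect to $f$ if $|a_i(u)-a_i(u')|\le f(\lambda(u,u'))$ for all $i,u,u'$. It is \emph{fully value stable} if the same bound also holds for every $|M_{ij}(u)-M_{ij}(u')|$.
\end{definition}

The first condition is that of \cite{CJ22}. It is implied by the \emph{ordered value stability} of \cite{CRS22}, which bounds $|\sum_jh_j(M_{ij}(u)-M_{ij}(u'))|$ by $f(\lambda(u,u'))$ for all $1\ge h_1\ge\dots\ge h_k\ge0$. Our impossibility results use only the first condition.

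Call $f$ \emph{regular} if $f(\lambda)/\ln\lambda$ is non-increasing on $(1,\infty)$. A regular $f$ is continuous there, because $f(\lambda)\le f(\mu)\le f(\lambda)\ln\mu/\ln\lambda$ for $\lambda<\mu$. If in addition $f(e)\ge1/k$, there is therefore a unique $p=p_f(k)\in[1/k,1]$ with
\begin{equation}\label{eq:p}
p=f\big(e^{1/(kp)}\big).
\end{equation}
The constraint $f_\ell$ is regular and satisfies
\begin{equation}\label{eq:fl}
\min\{1/2,\ \ell\ln\lambda\}\le f_\ell(\lambda)\le2\ell\ln\lambda .
\end{equation}
For $1/k\le\ell\le k$ this gives $f_\ell(e)\ge1/k$ and $\frac12\sqrt{\ell/k}\le p_{f_\ell}(k)\le\sqrt{2\ell/k}$.

\section{Random Cost Allocation}\label{sec:rca}

In this section we prove the positive half of our main result.

\begin{theorem}\label{thm:upper}
Let $f$ be regular with $f(e)\ge1/k$. In every environment with $k$ slots, for any number of advertisers and all CTRs satisfying \eqref{eq:compete}, Random Cost Allocation with $p=p_f(k)$ and $r=kp/2$ is truthful, is fully value stable with respect to $f$, and has approximation ratio at least $p/5$.
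\end{theorem}

\subsection{The Mechanism}

\begin{center}
\fbox{\begin{minipage}{0.93\textwidth}
\textbf{Algorithm 1: Random Cost Allocation (RCA)}, with parameters $p\in(0,1]$ and $r>0$.
\begin{enumerate}
\item Put each advertiser in a set $R$ independently with probability $p$. Let $\F_R$ consist of the feasible pages that use only advertisers in $R$.
\item Draw all $U_i$ and $U_{ij}$ independently and uniformly from $[0,1]$. Set
\[
c(S)=r+\sum_{(i,j)\in S}(U_i+U_{ij}),\qquad \rho(S)=r/c(S).
\]
\item Choose $S^*\in\F_R$ to maximize $\rho(S)W(S)$. Break ties by a fixed order in which the empty page comes first.
\item Show $S^*$ with probability $\rho(S^*)$, and otherwise show the empty page.
\end{enumerate}
\end{minipage}}
\end{center}

\paragraph{Payments.}
Fix $R$ and the costs, which do not depend on the bids. RCA then maximizes expected reported welfare over a fixed set of lotteries, so VCG payments make it truthful. With $W_{-i}=W-\hat v_i$, advertiser $i$ pays
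\[
\max_{S\in\F_R}\rho(S)W_{-i}(S)-\rho(S^*)W_{-i}(S^*)
\]
in expectation. This lies in $[0,\rho(S^*)\hat v_i(S^*)]$, so it can be collected as a per-click price of at most $v_i$.

\subsection{Fairness}

\begin{lemma}\label{lem:stable}
Under RCA, if $\lambda(u,u')=\lambda<\infty$, then each $a_i$ and each $M_{ij}$ differs between $u$ and $u'$ by at most $p\min\{1,2r\ln\lambda\}$.
\end{lemma}

\begin{proof}
Ad $i$ is shown only if $i\in R$, which has probability $p$. Fix such an $R$ and all costs except $t=U_i$. It suffices to show that the conditional probabilities of showing $i$ to the two users differ by at most $2r\ln\lambda$. If $W$ vanishes on $\F_R$ for one user, then it does so for both, and both see the empty page. Otherwise define
\[
\Phi_u(t)=\max_{S\in\F_R:\ W(S)>0}\big(\ln W(S)-\ln c(S)\big).
\]
This is a maximum of finitely many smooth functions of $t$, so it is Lipschitz on $[0,1]$. At an interior point where it is differentiable, its derivative equals that of every function attaining the maximum. Thus, for almost every $t$,
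\[
-r\,\frac{d\Phi_u}{dt}=\frac{r\cdot\mathbf 1[i\in S^*]}{c(S^*)}=\rho(S^*)\,\mathbf 1[i\in S^*].
\]
The right side is the probability that $i$ is shown, given $R$ and all the costs. Integrating over $t$, the conditional probability that $u$ sees ad $i$ is exactly
\[
r\,\big(\Phi_u(0)-\Phi_u(1)\big).
\]
The two users' welfares agree within a factor $\lambda$ on every page, so $|\Phi_u(t)-\Phi_{u'}(t)|\le\ln\lambda$ for all $t$. This proves the bound for $a_i$. The same argument with $t=U_{ij}$ and the event $(i,j)\in S^*$ proves it for $M_{ij}$.
\end{proof}

\subsection{Social Welfare}

\begin{lemma}\label{lem:welfare}
RCA has approximation ratio at least $\dfrac{pr}{r+1+p(k-1)}$.
\end{lemma}

\begin{proof}
Let $O$ be an optimal page, and let $T\in\F_R$ be its restriction to $R$. By the choice of $S^*$ and by \eqref{eq:compete}, the expected welfare is at least
\[
\E[\rho(T)W(T)]\ \ge\ \sum_{i\in O}\hat v_i(O)\cdot p\cdot\E[\,r/c(T)\mid i\in R\,].
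\]
For $i\in O$ we have $\E[c(T)\mid i\in R]\le r+1+p(k-1)$. Now apply Jensen's inequality.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Monotonicity, regularity and \eqref{eq:p} give $f(\lambda)\ge p\min\{1,kp\ln\lambda\}$. Since $2r=kp$, Lemma~\ref{lem:stable} gives full value stability. Since $kp\ge1$, we have $r+1+p(k-1)\le5r$, and Lemma~\ref{lem:welfare} gives the ratio $p/5$.
\end{proof}

\begin{remark}[Ordered value stability]
Let $J=\lceil\log_2k\rceil+1$. Give each advertiser one uniform cost for every dyadic interval of slots, and let the pair $(i,j)$ incur the costs of the at most $J$ intervals containing $j$. The proof of Lemma~\ref{lem:stable} applies to each interval. A prefix of the slots is a disjoint union of at most $J$ intervals, so its probability changes by at most $p\min\{1,2rJ\ln\lambda\}$. Every admissible vector $h$ is a convex combination of indicators of (possibly empty) prefixes. Taking $p=p_f(k)$ and $r=kp/(2J)$ therefore gives ordered value stability with respect to $f$. The proof of Lemma~\ref{lem:welfare} gives ratio at least $p/(1+2J^2)$.
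\end{remark}

\section{Optimality of the Tradeoff}\label{sec:lower}

Both bounds in this section follow one plan. Each user has $k$ good ads, and on any page the other ads contribute at most $1/(\lambda-1)$ in total. For each good ad there is a user within distance $\lambda$ for whom that ad is just one of many interchangeable candidates. On average it is rarely shown to that user. By stability it is then shown to the original user with probability little more than $f(\lambda)$.

\subsection{The Cascade Model}

\begin{theorem}\label{thm:cascade}
In the cascade model with $n\ge k$, every rule that is value stable with respect to $f$ has approximation ratio at most
\[
f(\lambda)+\frac1{k(\lambda-1)}+\frac{k}{n-k+1}\qquad\text{for every }\lambda>1 .
\]
\end{theorem}

\begin{proof}
All per-click values are $1$. For $Z\subseteq[n]$, let user $u_Z$ have $q_i=\gamma_i=1$ for $i\in Z$, and $q_i=\gamma_i=1/\lambda$ otherwise. Each advertiser contributes at most one factor to any CTR, so $\lambda(u_Z,u_{Z\setminus\{i\}})\le\lambda$.

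Let $Z$ be a uniformly random set of size $k$. Then $\opt=k$. The $s$-th displayed ad from outside $Z$ has CTR $\lambda^{-s}$. Hence a page with $t$ ads from $Z$ has welfare at most
\begin{equation}\label{eq:page}
t+\sum_{s=1}^{k-t}\lambda^{-s}\ \le\ t+\frac1{\lambda-1}.
\end{equation}
Choose $i$ uniformly from $Z$ and put $Y=Z\setminus\{i\}$. Given $Y$, the advertiser $i$ is uniform outside $Y$. Since $\sum_{i'}a_{i'}(u_Y)\le k$, we have $\E[a_i(u_Y)]\le k/(n-k+1)$. By stability, the page shown to $u_Z$ satisfies
\begin{equation}\label{eq:t}
\E[t]=k\,\E[a_i(u_Z)]\le k\Big(f(\lambda)+\frac k{n-k+1}\Big).
\end{equation}
Combining \eqref{eq:page} and \eqref{eq:t} proves the theorem.
\end{proof}

\subsection{Pairwise Conflicts}

The users above differ in their CTRs. The same loss can occur when users differ only in the bids placed on them. We prove this in Appendix~\ref{app:lower}.

\begin{theorem}\label{thm:conflict}
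For all $k,N\ge2$ there is a conflict environment with $k$ slots and finitely many advertisers in which every rule that is value stable with respect to $f$ has approximation ratio at most
\[
f(\lambda)+\frac1{k(\lambda-1)}+\frac1N\qquad\text{for every }\lambda>1 .
\]
\end{theorem}

\subsection{The Tradeoff}

\begin{corollary}\label{cor:main}
Let $f$ be regular with $f(e)\ge1/k$. The best approximation ratio that value stable rules can guarantee over all environments with $k$ slots, and all CTRs satisfying \eqref{eq:compete}, lies between $p_f(k)/5$ and $3p_f(k)$. The same holds for the cascade model alone with any $n\ge k^2+k$, and for conflict environments alone. It holds whether or not truthfulness is required. For $f_\ell$ with $1/k\le\ell\le k$, the ratio is $\Theta(\sqrt{\ell/k})$.
\end{corollary}

\begin{proof}
Theorem~\ref{thm:upper} gives one direction. For the other, let $p=p_f(k)$, $\lambda=e^{1/(kp)}$ and $N=k$. Each of the three terms in Theorems~\ref{thm:cascade} and~\ref{thm:conflict} is then at most $p$.
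\end{proof}

RCA is also optimal when fairness is weak enough to allow nearly all of the welfare.

\begin{corollary}
Let $f(\lambda)=\min\{1,L\ln\lambda\}$ with $L\ge k$. RCA with $p=1$ and $r=L/2$ is fully value stable and has ratio at least $1-2k/L$. In the cascade model with $n\ge5k$, every value stable rule has ratio at most $1-k/(64L)$.
\end{corollary}

\begin{proof}
The first claim follows from Lemmas~\ref{lem:stable} and~\ref{lem:welfare}. For the second, take $\lambda=e^\delta$ with $\delta=1/(4L)$. Then \eqref{eq:t} gives $\E[t]\le k/2$. By \eqref{eq:page} and $\delta k\le1$, the welfare falls short of $k$ by at least $\sum_{s=1}^{k-t}(1-e^{-\delta s})\ge\delta(k-t)^2/4$. By convexity the expected shortfall is at least $\delta k^2/16=k^2/(64L)$.
\end{proof}

\section{Polynomially Many Advertisers}\label{sec:poly}

In this section CTRs are externality-free and the environment is arbitrary. Both proofs are in Appendix~\ref{app:poly}.

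\subsection{Entropic Allocation}

For a pair $e=(i,j)$ write $w_e=v_i\ctr_{ij}$. Let $\Lambda=\ln(1+nk)$, and define $\varphi$ on $[0,1]$ by
\[
\varphi(0)=0,\qquad\varphi'(y)=1-\frac{\ln(1+nky)}{2\Lambda}.
\]
Then $\varphi$ is strictly concave and $1/2\le\varphi'\le1$, so $y/2\le\varphi(y)\le y$.

\begin{center}
\fbox{\begin{minipage}{0.93\textwidth}
\textbf{Algorithm 2: Entropic Allocation}, with parameters $p\in(0,1]$ and $r\ge1$.
\begin{enumerate}
\item Sample $R$ as in Algorithm 1. Let $P$ be the convex hull of the vectors $\frac r{r+|S|}\mathbf 1_S$ for $S\in\F_R$.
\item Let $y$ maximize $\sum_ew_e\varphi(y_e)$ over $P$, with $y_e=0$ whenever $w_e=0$.
\item Draw a random feasible page that contains each pair $e$ with probability $y_e$. Keep each of its pairs $e$ with probability $\varphi(y_e)/y_e$, and show the result.
\end{enumerate}
\end{minipage}}
\end{center}

Setting a coordinate to zero keeps a point in $P$, so the condition in step 2 only breaks ties. It makes $y$ unique. Step 3 is possible because $P$ lies in the convex hull of the indicator vectors of feasible pages. Given $R$, the rule maximizes welfare over the fixed range $\{(\varphi(y_e))_e:y\in P\}$, so VCG payments again make it truthful.

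\subsection{Fairness and Social Welfare}

\begin{theorem}\label{thm:polyupper}
Suppose that CTRs are externality-free and $10\Lambda/k\le\ell\le\sqrt k$. In every environment, Entropic Allocation with $p=(\ell^2/(100k\Lambda^2))^{1/3}$ and $r=kp$ is truthful and has approximation ratio at least
\[
\frac1{28}\Big(\frac{\ell^2}{k\Lambda^2}\Big)^{1/3}.
\]
It satisfies $\sum_j|M_{ij}(u)-M_{ij}(u')|\le f_\ell(\lambda(u,u'))$ for all $i,u,u'$. In particular, it is fully value stable and ordered value stable with respect to $f_\ell$.
\end{theorem}

For fixed $\ell$, it follows that a conflict environment can force a ratio of $O(k^{-1/2})$ only if $\ln n=\Omega(k^{1/4})$. The next theorem shows that the exponent $1/3$ cannot be improved.

\begin{theorem}\label{thm:polylower}
For every $\varepsilon>0$ there is a constant $C$ with the following property. For all $k\ge C$ and $1\le\ell\le\sqrt k$, there is a set environment with $k$ slots and at most $k^C$ advertisers in which every rule that is value stable with respect to $f_\ell$ has approximation ratio at most $k^\varepsilon(\ell^2/k)^{1/3}$.
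\end{theorem}

We do not determine how the ratio passes from $k^{-1/3}$ to $k^{-1/2}$ as $n$ grows. We also do not know whether Theorem~\ref{thm:polylower} holds for conflict environments.

\section{Matroid Constraints}\label{sec:matroid}

Not every constraint makes fairness expensive. Suppose that ad $i$ has the same CTR $\alpha_i$ on every page that contains it, and put $\hat v_i=\alpha_iv_i$. Suppose that the feasible sets of advertisers form a matroid, as they do under caps on nested categories of ads. Discard the advertisers with $\hat v_i=0$. \emph{Matroid IPA} displays the others with the probabilities $a$ that minimize
\[
\sum_i\hat v_i(1-a_i)^{1+1/\ell}
\]
over the matroid polytope. For the uniform matroid of rank $k\le n$ and positive values, the optimality conditions give the $k$-unit IPA of \cite{CRS22}.

\begin{theorem}
In this setting, for every $\ell>0$, Matroid IPA has truthful payments, is value stable with respect to $f_\ell$, and has approximation ratio at least $1-\ell^\ell/(1+\ell)^{1+\ell}$.
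\end{theorem}

\begin{proof}
The objective is strictly convex and strictly decreasing, so $a$ is unique and lies in the base polytope. Write $\pi_i=\hat v_i(1-a_i)^{1/\ell}$.

\emph{Truthfulness.} Suppose that only $\hat v_i$ changes, between two positive values. Adding the two inequalities that express optimality gives $(\hat v_i-\hat v_i')\big((1-a_i)^{1+1/\ell}-(1-a_i')^{1+1/\ell}\big)\le0$. Thus $a_i$ is monotone in $v_i$, and Myerson's payments apply.

\emph{Fairness.} Take two users at distance $\lambda<\infty$ with $a_i>a_i'$. We use the exchange property of base polytopes \cite{Mur03}: there are $t$ with $a_t<a_t'$ and $\epsilon>0$ such that $a-\epsilon(\mathbf 1_i-\mathbf 1_t)$ and $a'+\epsilon(\mathbf 1_i-\mathbf 1_t)$ both lie in the base polytope. Optimality gives $\pi_t\le\pi_i$ and $\pi_i'\le\pi_t'$. Also $\pi_t'\le\lambda\pi_t$, because $a_t<a_t'$. Hence $\pi_i'\le\lambda\pi_i$, which implies $1-a_i\ge\lambda^{-2\ell}(1-a_i')$. Therefore $a_i-a_i'\le1-\lambda^{-2\ell}$.

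\emph{Welfare.} Let $O$ be an optimal set. First-order optimality gives $\sum_i\pi_i(\mathbf 1[i\in O]-a_i)\le0$. Since $\pi_i\le\hat v_i$, it follows that $\sum_{i\notin O}\hat v_ia_i\ge\sum_{i\in O}\hat v_i(1-a_i)^{1+1/\ell}$. The welfare is thus at least $\sum_{i\in O}\hat v_i\big(a_i+(1-a_i)^{1+1/\ell}\big)$. The minimum of $x+(1-x)^{1+1/\ell}$ on $[0,1]$ is the stated ratio.
\end{proof}

\appendix

\section{Deferred Proofs from Section~\ref{sec:lower}}\label{app:lower}

We consider words in the letters $g_1^{\pm1},\dots,g_k^{\pm1}$. The letters $g_j^{\pm1}$ have \emph{type} $j$. A word is \emph{reduced} if no letter is adjacent to its inverse. Given a group $\Gamma$ with generators $\bar g_1,\dots,\bar g_k$, write $\bar w$ for the value of the word $w$. Write $\Gamma_j$ for the subgroup generated by all the generators except $\bar g_j$.

\begin{lemma}\label{lem:group}
There is a finite group $\Gamma$ with generators $\bar g_1,\dots,\bar g_k$ such that the following holds. If $w$ is a nonempty reduced word of length at most $2kN$ whose first letter has type $j$ and whose last letter has type $j'$, possibly with $j=j'$, then $\bar w\notin\Gamma_j\Gamma_{j'}$.
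\end{lemma}

\begin{proof}
For each such word $w=w_1\cdots w_m$ we define permutations of a set $X_w=\{0,\dots,m\}$. Draw an arrow labeled $t$ from $s-1$ to $s$ if $w_s=g_t$, and from $s$ to $s-1$ if $w_s=g_t^{-1}$. As $w$ is reduced, the arrows labeled $t$ form disjoint directed paths. Close each path into a cycle. Let $\bar g_t$ follow these cycles and fix all other points. Let $\Gamma$ be the group generated by these permutations, acting on the right on the disjoint union of the sets $X_w$.

In $X_w$, the element $\bar w$ takes $0$ to $m$, the subgroup $\Gamma_j$ fixes $0$, and $\Gamma_{j'}$ fixes $m$. If $\bar w=xy$ with $x\in\Gamma_j$ and $y\in\Gamma_{j'}$, then $0=0\cdot x=m\cdot y^{-1}=m$, which is false.
\end{proof}

\paragraph{The environment.}
The advertisers are the pairs $(j,C)$, where $j\in[k]$ is a type and $C$ is a left coset of $\Gamma_j$. Two advertisers conflict if their cosets are disjoint. A conflict-free set has at most one advertiser of each type, so it fits in $k$ slots.

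A \emph{step} in $\Gamma$ is right multiplication by some $\bar g_j^{\,s}$ with $0<|s|<N$. Let $d(x,C)$ be the least number of steps from $x$ to an element of $C$. Given $\lambda>1$, there is one user for each $x\in\Gamma$, with values
\[
v_{(j,C)}(x)=\lambda^{-d(x,C)} .
\]
The values of two users one step apart agree within a factor $\lambda$. The $k$ advertisers $(j,x\Gamma_j)$ are conflict-free and have value $1$ for $x$, so $\opt=k$.

\begin{lemma}\label{lem:chain}
For every $x\in\Gamma$ and integer $t\ge1$, a conflict-free set has at most $t$ members $(j,C)$ with $1\le d(x,C)\le t$.
\end{lemma}

\begin{proof}
We may assume $t<k$. Left multiplication preserves distances and conflicts, so we may also assume $x=1$. For each member $(j,C)$ under consideration, write a path of at most $t$ steps from $1$ to $C$ as a word. Reduce this word, and then delete trailing letters whose type is not $j$. The resulting word $w$ satisfies $C=\bar w\Gamma_j$, has length at most $kN$, and uses at most $t$ types. It is nonempty because $1\notin C$, so it ends with a letter of type $j$.

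Let $w$ and $w'$ be the words of two members, of types $j$ and $j'$. Their cosets intersect, so $\bar w^{-1}\bar w'\in\Gamma_j\Gamma_{j'}$. Suppose that neither word is a prefix of the other. Then $w^{-1}w'$ reduces to a nonempty word of length at most $2kN$ that starts with type $j$ and ends with type $j'$. This contradicts Lemma~\ref{lem:group}.

All the words are therefore prefixes of the longest one. The members have distinct types, and each of these types occurs in that longest word. So there are at most $t$ members.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:conflict}]
Take a conflict-free set and sort its members with $x\notin C$ by $d(x,C)$. By Lemma~\ref{lem:chain}, the $t$-th has distance at least $t$. Their total value is thus at most $\sum_{t\ge1}\lambda^{-t}$. So the welfare of any rule on user $x$ is at most
\[
\frac1{\lambda-1}+\sum_{j=1}^ka_{(j,x\Gamma_j)}(x).
\]
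Fix $j$. For each $y\in\Gamma$, the cosets $y\bar g_j^{\,s}\Gamma_j$ with $0\le s<N$ are distinct, by Lemma~\ref{lem:group} applied to powers of $g_j$. The corresponding advertisers conflict pairwise, so their allocations at $y$ sum to at most $1$. Choose $y$ and $s$ independently and uniformly, and let $x=y\bar g_j^{\,s}$. Then $x$ is uniform on $\Gamma$, and stability gives
\[
\E\big[a_{(j,x\Gamma_j)}(x)\big]\le f(\lambda)+\E\big[a_{(j,x\Gamma_j)}(y)\big]\le f(\lambda)+1/N .
\]
Sum over $j$ and divide the average welfare by $\opt=k$.
\end{proof}

\section{Deferred Proofs from Section~\ref{sec:poly}}\label{app:poly}

\subsection{Entropic Allocation}

\begin{lemma}\label{lem:entropic}
Fix $R$ and $r\ge1$. Let $y,y'$ be the vectors chosen by Algorithm 2 for weights $w,w'$ that agree within a factor $\lambda<\infty$. Then $\sum_j|y_{ij}-y_{ij}'|\le10\Lambda\sqrt r\,\ln\lambda$ for every $i$.
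\end{lemma}

\begin{proof}
Keep only the pairs $e$ with $\{e\}\in\F_R$ and $w_e>0$. These are the same for $w$ and $w'$, and we may assume that there is at least one. Let
\[
h(w)=\max_{z\in P}w\cdot z=\max_{S\in\F_R}\frac{r\,w(S)}{r+|S|},\qquad\text{where } w(S)=\sum_{e\in S}w_e,
\]
and abbreviate $h=h(w)>0$. Taking $S=\{e\}$ shows that $w_e\le2h$ for all $e$.

\emph{Allocated pairs have large weight.} The vector $y$ maximizes over $P$ the linear function with coefficients $g_e=w_e\varphi'(y_e)\in[w_e/2,w_e]$. It is therefore a convex combination of generators of $P$ that maximize this function. If $y_e>0$, one of these generators comes from a page $S$ containing $e$. For that page,
\[
r\,g(S)=h(g)(r+|S|)\qquad\text{and}\qquad r\,g(S\setminus\{e\})\le h(g)(r+|S|-1).
\]
Subtracting gives $w_e\ge g_e\ge h(g)/r\ge h/(2r)$. The same argument applies to $y'$ and $w'$. Writing $\Delta=y'-y$, we conclude that
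\begin{equation}\label{eq:heavy}
\Delta_e\ne0\quad\Longrightarrow\quad w_e\ge\frac h{2r\lambda^2}.
\end{equation}

\emph{A weighted bound.} Put $m_e=y_e+y_e'+1/(nk)$ and $Q=\sum_ew_e\Delta_e^2/m_e$. Then $\sum_ew_em_e\le h+h+2h=4h$. Between $y_e$ and $y_e'$ we have $-\varphi''\ge1/(2\Lambda m_e)$. Optimality of $y$ and $y'$ gives
\[
\sum_ew_e\varphi'(y_e)\Delta_e\le0\le\sum_ew_e'\varphi'(y_e')\Delta_e .
\]
Combining these facts with Cauchy--Schwarz,
\begin{align*}
\frac Q{2\Lambda}&\le\sum_ew_e\big(\varphi'(y_e)-\varphi'(y_e')\big)\Delta_e\le\sum_e(w_e'-w_e)\varphi'(y_e')\Delta_e\\
&\le(\lambda-1)\sum_ew_e|\Delta_e|\le(\lambda-1)\sqrt{4hQ}.
\end{align*}
Hence $\sqrt{Q/h}\le4\Lambda(\lambda-1)$.

\emph{One advertiser.} We have $\sum_jm_{ij}\le3$. By Cauchy--Schwarz and \eqref{eq:heavy},
\[
\sum_j|\Delta_{ij}|\le\Big(3\sum_j\frac{\Delta_{ij}^2}{m_{ij}}\Big)^{1/2}\le\sqrt{6r\lambda^2Q/h}\le10\Lambda\sqrt r\,\lambda(\lambda-1).
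\]
Finally, divide the path $t\mapsto(w_e^{1-t}(w_e')^t)_e$, $t\in[0,1]$, into $s$ equal pieces. Apply the last bound to each piece with $\lambda^{1/s}$ in place of $\lambda$, sum, and let $s\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:polyupper}]
The bounds on $\ell$, together with $\Lambda\ge1$, give $r=kp\ge1$ and $p\le1/4$. The choice of $p$ gives $10p\Lambda\sqrt r=\ell$. Ad $i$ is shown only if $i\in R$, and $\varphi$ is $1$-Lipschitz. So Lemma~\ref{lem:entropic} and \eqref{eq:fl} give
\[
\sum_j|M_{ij}(u)-M_{ij}(u')|\le p\min\{2,\,10\Lambda\sqrt r\ln\lambda\}\le\min\{1/2,\,\ell\ln\lambda\}\le f_\ell(\lambda).
\]
Given $R$, the welfare is at least $h(w)/2$, because $\varphi(y)\ge y/2$. Let $T$ be the restriction of an optimal page to $R$. Exactly as in Lemma~\ref{lem:welfare},
\[
\E[h(w)]\ge\E\Big[\frac{r\,w(T)}{r+|T|}\Big]\ge\frac{pr}{r+1+p(k-1)}\,\opt\ge\frac p3\,\opt .
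\]
The ratio is therefore at least $p/6$, and $6\cdot100^{1/3}<28$.
\end{proof}

\subsection{The Lower Bound of Polynomial Size}

In the proof of Theorem~\ref{thm:polylower}, a user is a Gaussian vector $z\in\mathbb R^m$. An advertiser guesses a few coordinates of $z$ and the signs of a few Hadamard coefficients of $z$. Its value depends only on the first guess. Feasibility forces most valuable advertisers on a page to be nearly right about the second guess as well. But those coefficients can be resampled while moving each coordinate of $z$ by only about $1/\sqrt m$, so a stable rule cannot follow them.

\paragraph{Parameters.}
The following constants depend only on $\varepsilon$, as do all constants hidden by $O(\cdot)$. Choose $\tau\in(0,1/2)$ with binary entropy at most $\varepsilon/2$. Put $\sigma=4^{-1/\tau}$ and $\eta=\sigma^{3/2}/9$. Choose a positive multiple $T$ of $\eta$ such that a standard Gaussian $g$ has $\E[(|g|-T)_+^2]\le\eta^2/2$. Put $\theta=\eta^2/(4T^2)$.

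Let $\G=\eta\mathbb Z\cap[-T,T]$. For $s\in\G$, let $\cell(s)$ be the closed interval of reals for which $s$ is a nearest point of $\G$. The two outer cells are unbounded.

Let $m$ be the largest power of two with $m\le(\ell k)^{2/3}$, so that $k^{2/3}/2\le m\le k$. Set
\[
D=\lceil\theta^{-1}\ln k\rceil,\qquad D'=\lceil\log_2k\rceil,\qquad\omega=\frac1{|\G|D}.
\]
We take $k$ large enough that $m\ge\max\{5,D,D'\}$ and $\omega<\eta/2$. Let $H$ be an orthogonal $m\times m$ matrix with entries $\pm1/\sqrt m$, and let $\sgn(0)=1$.

\begin{lemma}\label{lem:disperser}
There are sets $A_1,\dots,A_k\subseteq[m]$ of size $D$ and $B_1,\dots,B_k\subseteq[m]$ of size $D'$ such that for every $X\subseteq[m]$:
\begin{enumerate}
\item[(i)] if $|X|>\theta m$, then fewer than $m$ indices $j$ have $A_j\cap X=\emptyset$;
\item[(ii)] if $|X|\le\sigma m$, then fewer than $m$ indices $j$ have $|B_j\cap X|>\tau D'$.
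\end{enumerate}
\end{lemma}

\begin{proof}
Choose the sets independently and uniformly. For fixed $X$ and $j$, the event in (i) has probability at most $(1-\theta)^D\le1/k$. The event in (ii) has probability at most $2^{D'}\sigma^{\tau D'}=2^{-D'}\le1/k$. In either case, the event occurs for $m$ or more indices with probability at most $\binom kmk^{-m}\le1/m!$. A union bound finishes the proof, since $2\cdot2^m/m!<1$.
\end{proof}

\paragraph{The environment.}
The advertisers are the triples $(j,s,b)$ with $j\in[k]$, $s\in\G^{A_j}$ and $b\in\{\pm1\}^{B_j}$. There are $k|\G|^D2^{D'}=k^{O(1)}$ of them. The feasible sets are the subsets of the sets
\[
I_y=\big\{\big(j,\ y|_{A_j},\ \sgn(Hy)|_{B_j}\big):j\in[k]\big\},\qquad y\in\G^m .
\]
User $z\in\mathbb R^m$ has values
\[
v_{(j,s,b)}(z)=\exp\Big(-\frac{\ln k}\omega\,\max_{t\in A_j}\dist\big(z_t,\cell(s_t)\big)\Big).
\]
Rounding $z$ to a nearest $y\in\G^m$ shows that $\opt=k$. By \eqref{eq:fl}, a value stable rule satisfies
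\begin{equation}\label{eq:lip}
|a_i(z)-a_i(z')|\le\frac{2\ell\ln k}\omega\,\|z-z'\|_\infty=O(\ell\log^2k)\,\|z-z'\|_\infty
\end{equation}
for every advertiser $i$.

Call $(j,s,b)$ \emph{accurate} for $z$ if $\dist(z_t,\cell(s_t))\le\omega$ for all $t\in A_j$, and $b$ differs from $\sgn(Hz)|_{B_j}$ in at most $\tau D'$ places. Let $K_j(z)$ be the set of accurate advertisers with first entry $j$.

Let $\tilde z$ be $z$ with every coordinate clipped to $[-T,T]$. Call $z$ \emph{typical} if $\|z-\tilde z\|_2^2\le\eta^2m$, and at most $\sigma m/2$ coordinates of $Hz$ lie in $[-\sigma/2,\sigma/2]$. If $z$ is a standard Gaussian vector, then so is $Hz$, and each of its coordinates lies in that interval with probability less than $0.4\sigma$. By Chebyshev's inequality, $z$ is then typical with probability $1-O(1/m)$.

\begin{lemma}\label{lem:inaccurate}
If $z$ is typical, the members of a feasible set that are not accurate for $z$ have total value at most $m+1$.
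\end{lemma}

\begin{proof}
It suffices to consider a set $I_y$. Let $X=\{t:\dist(z_t,\cell(y_t))>\omega\}$. Members with $A_j\cap X\ne\emptyset$ have value at most $1/k$ each, and contribute at most $1$ in total. Since all values are at most $1$, it remains to show that fewer than $m$ of the other members are inaccurate. If $|X|>\theta m$, this follows from Lemma~\ref{lem:disperser}(i).

Suppose that $|X|\le\theta m$. We have $|y_t-\tilde z_t|\le\eta$ for $t\notin X$, and $|y_t-\tilde z_t|\le2T$ for $t\in X$. So $\|y-\tilde z\|_2^2\le2\eta^2m$, and
\[
\|Hy-Hz\|_2=\|y-z\|_2\le3\eta\sqrt m .
\]
At most $36\eta^2m/\sigma^2\le\sigma m/2$ coordinates of $Hy-Hz$ have absolute value at least $\sigma/2$. As $z$ is typical, $\sgn(Hy)$ and $\sgn(Hz)$ differ in at most $\sigma m$ coordinates. Apply Lemma~\ref{lem:disperser}(ii) to this set of coordinates.
\end{proof}

\begin{lemma}\label{lem:accurate}
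Let $z$ be a standard Gaussian vector. For every $j$, a rule that is value stable with respect to $f_\ell$ satisfies
\[
\E\sum_{i\in K_j(z)}a_i(z)=O\big(k^{\varepsilon/2}\,\ell\log^3k/\sqrt m\big).
\]
\end{lemma}

\begin{proof}
Let $V$ be the size of a Hamming ball of radius $\tau D'$ in $\{\pm1\}^{D'}$. By the choice of $\tau$, we have $V\le2^{\varepsilon D'/2}\le(2k)^{\varepsilon/2}$. Define $z'$ by replacing the coordinates of $Hz$ in $B_j$ with fresh independent standard Gaussians and applying $H^{-1}$. Then
\[
\|z-z'\|_\infty\le\frac1{\sqrt m}\sum_{t\in B_j}|(Hz)_t-(Hz')_t|,\qquad\text{so}\qquad\E\|z-z'\|_\infty^2\le\frac{2D'^2}m .
\]

The vector $\sgn(Hz)|_{B_j}$ is uniform and independent of $z'$. Given $z'$, a fixed advertiser $(j,s,b)$ therefore belongs to $K_j(z)$ with probability at most $V2^{-D'}\le V/k$. A feasible set contains at most one advertiser with first entry $j$. Hence
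\begin{equation}\label{eq:blind}
\E\sum_{i\in K_j(z)}a_i(z')\le V/k .
\end{equation}

Since $\omega<\eta/2$, a real number is within $\omega$ of at most two cells. It is within $\omega$ of two cells only if it is within $\omega$ of a cell boundary. For a standard Gaussian this has probability at most $|\G|\omega=1/D$. The coordinates in $A_j$ are independent, so
\[
\E|K_j(z)|^2\le V^2(1+3/D)^D\le e^3V^2 .
\]
By \eqref{eq:lip} and Cauchy--Schwarz,
\[
\E\sum_{i\in K_j(z)}|a_i(z)-a_i(z')|\le O(\ell\log^2k)\,\E\big[|K_j(z)|\cdot\|z-z'\|_\infty\big]=O\big(V\ell\log^3k/\sqrt m\big).
\]
Adding \eqref{eq:blind} proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:polylower}]
Average the welfare over a standard Gaussian $z$, bounding it by $k$ when $z$ is not typical. By Lemmas~\ref{lem:inaccurate} and~\ref{lem:accurate}, the approximation ratio is at most
\[
O\Big(\frac1m\Big)+\frac{m+1}k+O\Big(\frac{k^{\varepsilon/2}\,\ell\log^3k}{\sqrt m}\Big)=O\big(k^{\varepsilon/2}\log^3k\big)\cdot\Big(\frac{\ell^2}k\Big)^{1/3},
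\]
because $m=\Theta((\ell k)^{2/3})$. This is at most $k^\varepsilon(\ell^2/k)^{1/3}$ once $k$ is large enough in terms of $\varepsilon$.
\end{proof}

\end{document}
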